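# Context Depth Switching: Nearly Minimax Expected Redundancy on Every Binary Context Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of not knowing the context tree of a binary source, when the tree may be infinite or large compared with the data. We describe Context Depth Switching, a parameter-free sequential code that spends $O(t)$ arithmetic operations on the $t$th symbol. For every binary context tree and every length $n\ge4$, its worst-case expected redundancy is within a factor $2^{O(\sqrt{\log n\log\log n})}$ of the minimax value for that tree. No stationarity, mixing or positivity assumption is needed. In contrast, Context Tree Weighting and Context Tree Switching lose a factor $n^{1/5-o(1)}$ on some trees depending on $n$. If redundancy is measured on the worst sequence rather than in expectation, every code loses such a factor.

## 1 Introduction

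Context Tree Weighting (CTW) [Willems et al., 1995] and Context Tree Switching (CTS) [Veness et al., 2011] aim to compress a tree source about as well as a code that is told the tree. Their guarantees charge for every leaf of the tree. This gives the right order of growth for a fixed finite tree as the data length $n$ increases. It says much less about large or infinite trees, many of whose leaves are seldom or never visited.

This paper asks whether a single code can be nearly minimax for *all* binary context trees at *all* lengths. We prove three results.

1. In expected redundancy, the answer is yes. Context Depth Switching (CDS) is within a factor $n^{o(1)}$ of the minimax value, uniformly over all finite and infinite trees (Theorem 1).
2. CTW and CTS do not have this property at any context depth. For each large $n$, there is a tree with minimax redundancy at most $n^{2/5+o(1)}$ on which their expected redundancy is at least $n^{3/5-o(1)}$ (Theorem 2).
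3. For individual sequences, no code has this property, whatever its computational cost (Theorem 3).

## 2 Background

Words are over $\{0,1\}$. The empty word is $\epsilon$, and $|u|$ is the length of $u$. Deleting the first symbol of $u$ gives $u'$, and deleting the last gives $u^-$. A *factor* is a contiguous subword. A *past* is a left-infinite sequence. Logarithms are binary.

### 2.1 Tree Sources

A *context tree* is a suffix-closed set $T$ of words, finite or infinite. Its *leaves* are the words outside $T$ whose proper suffixes all lie in $T$. Its *nodes* are the elements of $T$ together with the leaves. Every word is either a node or has a unique leaf as a proper suffix.

A *$T$-source* $\theta$ assigns a next-symbol distribution $\theta(\cdot\mid z)$ to each past $z$. All pasts ending in a leaf $s$ must receive the same distribution $\theta_s$. There are no other restrictions. We write $P_{\theta,z}$ for the law of the output $X_1,X_2,\dots$ after $z$. If $\bar T\subseteq T$, every $\bar T$-source is a $T$-source.

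### 2.2 Coding and Minimax Redundancy

We identify a code with a coding distribution $Q$, which may depend on the initial past. Define

$$
\mathrm{Red}_n(Q,T):=\sup_{\theta,z}\ \mathbb E_{\theta,z}\log\frac{P_{\theta,z}(X_{1:n})}{Q(X_{1:n}\mid z)},
\qquad R_n(T):=\inf_Q\mathrm{Red}_n(Q,T),
$$

where $\theta$ ranges over $T$-sources. Thus $R_n(T)$ is the best guarantee available to a code that knows $T$, $n$ and $z$. Replacing the expectation by a maximum over $x_{1:n}$ defines $\mathrm{Red}^*_n$ and $R^*_n$.

We use three standard facts.

- We have $1\le R_n(T)\le R_{n+1}(T)$.
- If a random variable $\xi$ selects a $T$-source and the past is fixed, then $I(\xi;X_{1:n})\le R_n(T)$.
- We have $R_n^*(T)=\sup_z\log\sum_{x}\sup_\theta P_{\theta,z}(x)$ [Shtarkov, 1987].

### 2.3 Weighting and Switching

After seeing $j$ ones in $v$ symbols, the KT estimator [Krichevsky and Trofimov, 1981] predicts a one with probability $(j+\frac12)/(v+1)$. On every sequence of length $v\ge1$, its code length exceeds that of any Bernoulli source by at most $\frac12\log v+1$ [Willems et al., 1995].

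CTW and CTS keep a KT prediction $\kappa_c$ at each context $c$ of length at most $D$. Along the current context path they compute

$$
p_c=(1-\omega_c)\,\kappa_c+\omega_c\,p_{ac}, \tag{1}
$$

where $ac$ is the next longer context and $p_c=\kappa_c$ at depth $D$. The final prediction is $p_\epsilon$. Each weight $\omega_c$ starts at $\frac12$ and is updated by Bayes' rule. After symbol $t$, CTS additionally replaces $\omega_c$ by $\beta+(1-2\beta)\omega_c$, with $\beta=1/(t+1)$.

**Discussion.** Adapting to both model and parameters is the twice-universal coding problem of Ryabko [1984]. For a fixed finite tree, CTW asymptotically meets the lower bound of Rissanen [1984]; see Kontoyiannis [2022] for a recent account. Willems [1998] removed the depth bound.

The closest work on infinite trees concerns renewal and Markov renewal processes. Csiszár and Shields [1996] found their minimax rates, $\sqrt n$ and $n^{2/3}$. Garivier [2006] showed that CTW is within a logarithmic factor of both, which for these two families is better than the factor in Theorem 1. Han et al. [2024] and Chen and Ma [2026] study prediction for renewal processes, and Wu et al. [2018] study classes defined by continuity conditions.

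Arbitrary trees present a further difficulty. The current leaf and the next symbol need not determine the next leaf [Martín et al., 2004], so one parameter can govern many states. The process also need not renew or mix.

## 3 Context Depth Switching

CTS lets the choice made at a node change over time. CDS instead applies the switching idea of Herbster and Warmuth [1998] along each branch. Every node inherits a guess of the next symbol, called its *label*, from its parent. Changing the label is expensive, as is stopping to learn a parameter. Passing the label down unchanged is almost free.

### 3.1 Algorithm

The first four symbols are coded uniformly. The blocks $x_{n+1:2n}$, for $n=4,8,16,\dots$, are then coded separately, with earlier symbols supplying contexts.

Within a block of length $n$, put $\alpha:=1/(8n^2)$. Let $x^c$ be the subsequence of block symbols seen so far in context $c$, and let $n_{c,b}$ count the symbols $b$ in $x^c$. For $|c|\le n$ and $b\in\{0,1\}$, define

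$$
Z_c^b:=\alpha\,\mathrm{KT}(x^c)+(1-2\alpha)Y_c^b+\alpha Y_c^{1-b},
\qquad
Y_c^b:=\begin{cases}Z_{0c}^b\,Z_{1c}^b&|c|<n,\\(1-\alpha)^{n_{c,b}}\,\alpha^{n_{c,1-b}}&|c|=n.\end{cases}\tag{2}
$$

CDS assigns the block probability $Z^0_\epsilon$.

**Semantics.** Equation (2) is a mixture over *plans*. A plan tells each node to keep its inherited label, flip it, or stop. A symbol is predicted by the KT estimator of the first stopping node on its context path. If there is none, the label at depth $n$ receives probability $1-\alpha$. The plan makes an *error* when this label is wrong.

**Computational Properties.** Unvisited nodes have $Z_c^b=1$, and a new symbol changes only one path. Symbol $t$ therefore takes $O(t)$ arithmetic operations, as for CTS with depth $t$. The code uses neither the initial past nor the final length.

### 3.2 Theoretical Properties

Put $\Lambda:=2^{\sqrt{\log n\log\log n}}$. We write $a\lesssim b$ when $a\le\Lambda^Cb$ for an absolute constant $C$.

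**Theorem 1.** *There is an absolute constant $C$ such that, for every binary context tree $T$, finite or infinite, and every $n\ge4$,*

$$
\mathrm{Red}_n(\mathrm{CDS},T)\le 2^{C\sqrt{\log n\log\log n}}\,R_n(T).
$$

*Proof.* See Appendix A. ∎

In particular, whenever $R_n(T)=n^{a+o(1)}$, CDS attains the same exponent $a$. This holds even if $T$ varies with $n$. An equal mixture of CDS with CTW or CTS keeps the guarantees of both components to within one bit.

The proof has two ingredients. The first supplies labels that are rarely wrong on long contexts.

**Lemma 1.** *Let $F$ be a factor-closed set of at most $n^4$ words, let $k\ge1$, and put $B:=20\log n$. One can choose a symbol $\sigma(v)$ for each $v\in F$ of length $k$ so that, in any sequence, at most $B$ occurrences of the words $v\sigma(v)$ end in any $k$ consecutive positions.*

*Proof.* See Appendix A. ∎

The second shows that the leaves where these labels fail are also costly for a code that knows the tree. In a *killed run*, generation stops after each symbol with probability $1/n$, independently of everything else. Let $\zeta$ be the length of the run, so $\mathbb E\zeta=n$. Let $m(w)$ be the expected number of times $1\le t\le\zeta$ at which $zX_{1:t}$ ends in $w$.

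**Proposition 1.** *Let $|T|\le n^4$ and $k\le n$. Let $V$ be a set of leaves of length at most $2k$, and let $w_s=s\sigma_s$ extend each $s\in V$ by one symbol. Suppose that, in any sequence, at most $B$ occurrences of these words end in any $k$ consecutive positions. Then, for every $T$-source and every past,*

$$
\sum_{s\in V}\min\{1,m(w_s)\}\lesssim R_n(T). \tag{3}
$$

*Proof.* See Appendix B. ∎

It is natural to prove this by hiding one bit in the parameter of each leaf. However, changing one parameter may prevent the source from ever reaching the other leaves. We therefore first build a source *on the same tree* that regenerates often. We then perturb it in a way that preserves regeneration.

## 4 Lower Bounds

We first show that the existing algorithms cannot replace CDS in Theorem 1.

**Theorem 2.** *For every sufficiently large $n$, there is a finite tree $T$ with $R_n(T)=O(n^{2/5}\log^5n)$ such that, for every depth $D$, both CTW and CTS satisfy*

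$$
\mathrm{Red}_n(\,\cdot\,,T)=\Omega(n^{3/5}/\log^3n).
$$

*Proof.* See Appendix C. ∎

The tree has long branches whose side leaves no source can visit often. Recursion (1) needs many visits to learn to use such a branch. On this tree CDS has redundancy at most $n^{2/5+o(1)}$.

The usual bounds for CTW and CTS hold for individual sequences. Theorem 1 cannot be strengthened in that way.

**Theorem 3.** *For every sufficiently large $n$ and every code $Q$, there is a finite tree $T$ with*

$$
R_n^*(T)=O(n^{2/5}\log^2n)\qquad\text{and}\qquad \mathrm{Red}_n^*(Q,T)=\Omega(n^{3/5}).
$$

*Proof.* See Appendix D. ∎

## 5 Conclusion

Not knowing a binary context tree costs at most a subpolynomial factor in expected redundancy, and a simple switching recursion achieves this. For individual sequences, the cost is polynomial.

We have not shown that the factor in Theorem 1 or the exponent $1/5$ is best possible. A natural next question is whether the factor can be made polylogarithmic. The results are theoretical, and CDS has not been evaluated on data.

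## Appendix A. Proof of Theorem 1

We begin with Lemma 1. Its proof adapts the charging argument that Kärkkäinen et al. [2009] used for longest common prefixes.

*Proof of Lemma 1.* Let $\nu(y)$ count the words of $F$ with prefix $y$. For $y\in F$, fix a symbol $b$ minimizing $\nu(yb)$ and call it *light*. Then $\nu(yb)<\nu(y)/2$. Choose $\sigma(v)$ to be light for at least half of the $k$ nonempty suffixes of $v$.

For a fixed start $j$, at most $\log|F|+1\le5\log n$ times $t$ have $x_{j:t-1}\in F$ with $x_t$ light for it. Each occurrence of $v\sigma(v)$ supplies at least $k/2$ such pairs $(j,t)$. Occurrences ending in $k$ consecutive positions involve at most $2k$ starts, so there are at most $20\log n$ of them. ∎

The next lemma is the occupation-measure argument from Markov decision processes [Puterman, 1994].

**Lemma 2.** *Let $\theta$ be a $T$-source, and let $F$ be finite, nonempty and factor-closed. Some $(T\cap F)$-source, run from the same past, has the same value of $m(ub)$ for every node $u$ of $F$ and every symbol $b$.*

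*Proof.* If $s$ is a leaf of $F$, then $sb\notin F$. Hence $s$ and $b$ determine the next leaf of $F$. Put $o(s):=m(s0)+m(s1)$.

If $s$ has a leaf of $T$ as a suffix, give $s$ that leaf's parameter. Otherwise give it the parameter $m(sb)/o(s)$, chosen arbitrarily if $o(s)=0$. This defines a $(T\cap F)$-source.

Let $\Pi$ be its transition matrix on the leaves of $F$, and let $s_0$ be the initial leaf. Counting arrivals under $\theta$ gives $o=\mathbf 1_{s_0}+(1-1/n)\,o\Pi$. This equation has a unique solution, which is also the occupation vector of the new source. Summing over the leaves below $u$ finishes the proof. ∎

*Proof of Theorem 1.* Consider one block of length $n$, with source $\theta$ and preceding past $z$.

Suppose a plan flips or stops at $J$ nodes, stops only at leaves of $T$, and makes $E$ errors. In (2), retain only this plan's term at each visited node. At most $2n^2$ nodes are visited, so the factors $1-2\alpha$ and $1-\alpha$ cost $O(1)$ bits in total. The KT bound then gives

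$$
\log\frac{P_{\theta,z}(x)}{Z^0_\epsilon}\le O\big((1+J+E)\log n\big). \tag{4}
$$

Let $F$ consist of all factors of the words $u$ with $|u|\le n$ and $m(u0)+m(u1)\ge1$. These words form a suffix-closed set with at most $n$ members of each length. Hence $|F|\le n(n+1)^2\le n^4$. Apply Lemma 1 for $k=1,2,4,\dots,n$.

For such $k<n$, let $V_k$ be the set of leaves longer than $k$ in the tree $\{u\in T\cap F:|u|<2k\}$. For $s\in V_k$, put $w_s:=s\sigma(v)$, where $v$ is the length-$k$ suffix of $s$. Apply Lemma 2 to $\{u\in F:|u|<2k\}$, and then Proposition 1. This gives

$$
K_k:=\sum_{s\in V_k}\min\{1,m(w_s)\}\lesssim R_n(T). \tag{5}
$$

We now construct a plan. If $T$ is empty, stop at the root. Otherwise, to *open* a node $v\in T\cap F$ means to set its label to $1-\sigma(v)$. At depth one, stop at the leaves of $T$ and open the members of $T\cap F$. Any remaining depth-one node is visited less than once in expectation in the killed run.

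Below an open node of depth $k<n$, treat each $s\in V_k$ as follows.

- If $m(w_s)<1$, keep the label at and below $s$. The errors there are exactly the occurrences of $w_s$.
- If $m(w_s)\ge1$, then $s\in F$. Either $s$ is a leaf of $T$, and we stop there, or $s\in T\cap F$ has length $2k$, and we open it.

All other nodes keep their labels. By Lemma 1, the open nodes of depth $n$ cause at most $B$ errors in the block.

Since $\Pr(\zeta\ge n)\ge1/e$, expected counts in the block are at most $e$ times those in the killed run. Therefore $J+\mathbb EE=O(B+\sum_kK_k)$. By (4) and (5), the expected redundancy of the block is $\lesssim R_n(T)$.

A sequence of total length $n$ meets at most $\log n$ blocks, each shorter than $n$. Truncating the last block cannot increase its expected redundancy. Summing over blocks and using the monotonicity of $R_n$ proves the theorem. ∎

## Appendix B. Proof of Proposition 1

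Let $K$ be the left side of (3). Since $K\le n$ and $R_n(T)\ge1$, we may assume that $n$ is large and that $K\ge\Lambda^{C_0}$ for a sufficiently large absolute constant $C_0$. No constant hidden by $\lesssim$ below depends on $C_0$.

Write $\mu_s:=m(w_s)$, and call an occurrence of any $w_s$ a *mark*. For a word $w$, let $\pi(w)$ be the product of $\theta_s(b)$ over all occurrences in $w$ of a leaf $s$ followed by a symbol $b$. The probability that $w$ occupies given positive positions is at most $\pi(w)$.

At most $2B$ marks ending at positive times overlap the initial past. Also $|V|\le n^4+1$. So discarding every $s$ with $\pi(w_s)<n^{-6}$ reduces $K$ by at most $2B+1$.

Group the remaining leaves into the classes $\mu_s\le1$ and $2^{i-1}<\mu_s\le2^i$ for $i\ge1$. Keeping the best class gives a number $M\ge1$ with

$$
\mu_s\le M\quad(s\in V),\qquad \mu:=\sum_{s\in V}\mu_s\gtrsim MK. \tag{6}
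$$

### B.1 Splicing

Let $\vartheta$ be a $T$-source, and let $G$ be a finite nonempty set of nonempty words. For each $e\in G$, let $\lambda_e$ be a distribution on pasts ending in $e'$.

The *virtual chain* holds a past $Z$. At each step it outputs $b\sim\vartheta(\cdot\mid Z)$ and appends $b$ to $Z$. If $Z$ now has a suffix in $G$, the chain *jumps*: it takes the shortest such suffix $e$ and redraws $Z$ from $\lambda_e$.

Start the chain from $\lambda_{e_0}$, where $e_0$ is a shortest word of $G$. Let $z_0$ be any past ending in $e_0$.

**Lemma 3.** *The output has law $P_{\tilde\vartheta,z_0}$ for a $T$-source $\tilde\vartheta$ with the following properties.*

1. *If a leaf $s$ has no factor in $G$, then $\tilde\vartheta_s=\vartheta_s$.*
2. *On a past with a factor in $G$, $\tilde\vartheta$ depends only on the shortest suffix having such a factor.*

*Proof.* The *actual past* is $z_0$ followed by the output. Let $y$ be its shortest suffix with a factor in $G$. We claim that $Z$ ends in $y'$, and that the conditional law of $Z$ given the output depends only on $y$. This holds initially, with $y=e_0$.

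Suppose $b$ is output. If $y'b$ has a suffix in $G$, let $e$ be the shortest. The new $y$ is $e$, and $Z$ is redrawn from $\lambda_e$.

Otherwise the new $y$ is $yb$. Any jump then uses a word $e$ longer than $y'b$, so $e'$ still ends in $y'b$. The new conditional law is determined by the old one and $b$. This proves the claim.

Now let $s$ be the leaf of the actual past. If $s$ has no factor in $G$, it is a suffix of $y'$, so the next symbol has law $\vartheta_s$. Otherwise $s$ determines $y$, and hence determines the next-symbol law. Assign a fair bit to values of $y$ that never arise. ∎

### B.2 Choosing a Regeneration Word

We need a word $g$ that many marks avoid, but that can be produced near each of them.

**Lemma 4.** *Let $W$ be a random word with $|W|\le2k+1$ and $\pi(W)\ge n^{-6}$. There are a word $g$ with $|g|\le2k+2$, a proper prefix $p$ of $g$, and an integer $\ell_0\lesssim1$ such that distinct occurrences of $g$ always end at least $|g|/\ell_0$ positions apart, and one of the following holds.*

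- **(N)** *With probability $\gtrsim1$, $W$ contains $p$ but not $g$. From every past ending in $p$, $\theta$ outputs the rest of $g$ with probability at least $1/\Lambda$.*
- **(A)** *With probability $\gtrsim1$, $W$ contains $p$ and $g'$ but not $g$. Moreover, $p=g^-$ is a node.*

*Proof.* We use three definitions. A word $sb$ is *rare* if $s$ is a leaf and $\theta_s(b)<1/\Lambda$. A word is *plain* if rare words occur in it only as prefixes. A word is *common* if $W$ contains it with probability greater than $\frac12$.

The word $W$ contains at most $h:=\lceil6\log n/\log\Lambda\rceil$ rare occurrences, so there are at most $2h$ common rare words. There are at most $6n$ common words of each length.

Put $q:=\lceil\log n\rceil^3$. For some $\ell\in\{1,q,\dots,q^{2h}\}$, no common rare word has length in $(\ell,q\ell]$. Set $\ell_0:=q\ell$. Since $h\log q=O(\log\Lambda)$, we have $\ell_0\lesssim1$.

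*Case 1: some plain word $y$ with $|y|\le\ell_0$ is not common.* Whenever $W$ avoids $y$, choose a shortest factor of $y$ absent from $W$. Some factor $g$ is chosen with probability at least $1/(2\ell_0^2)$. On that event, $W$ contains both $p:=g^-$ and $g'$.

If $p$ is a node, (A) holds. Otherwise $g$ has a proper suffix $sb$ with $s$ a leaf. This suffix is not rare, since $y$ is plain, so (N) holds. The length and spacing conditions are immediate.

*Case 2: every plain word of length at most $\ell_0$ is common.* Since $2^{\ell_0}>6n$, some rare word has length at most $\ell_0$. A shortest rare word $r$ is plain, hence common, so $|r|\le\ell$.

Every plain word has a plain one-symbol extension. Call it *forced* if it has only one. Let $\mathcal L$ be the set of leaves $s$ for which some $sb$ is a common rare word of length at most $\ell$.

A forced word shorter than $\ell_0$ has a proper suffix in $\mathcal L$. Indeed, its forbidden extension ends in a rare word. That rare word is itself plain, hence common, and hence of length at most $\ell$.

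Extend $r$ to length $\ell_0$, always taking a plain extension with the fewest plain continuations of length $\ell_0$. At most $\log(6n)$ of these steps are unforced. By the choice of $q$, more than $2h\ell+1$ consecutive steps are forced.

Following Aho and Corasick [1975], define the *state* of a word as its longest suffix that is a prefix of a member of $\mathcal L$. There are at most $2h\ell+1$ states. The state determines whether the word ends in a member of $\mathcal L$. If it does, the state also determines the forced symbol and the next state. A state repeats within the forced stretch, so the continuation is forced forever.

We obtain an infinite plain sequence beginning with $r$. After position $\ell_0$, each of its symbols has conditional probability at least $\frac12$. This probability does not depend on what precedes $r$.

Let $y_0$ be its prefix of length $\ell_0$, which is common. Given $y_j$, extend it until the conditional probability of the extension is at most $\frac12$, or the length reaches $2k+2$. Call the result $y_{j+1}$. Each extension has probability at least $\frac14$.

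Within $6\log n+1$ stages, $y_j$ is either too long to occur in $W$ or has $\pi(y_j)<n^{-6}$. In both cases $W$ avoids it. So for some $j$, $W$ contains $y_j$ but not $y_{j+1}$ with probability $\Omega(1/\log n)$. Taking $p=y_j$ and $g=y_{j+1}$ gives (N).

Finally, $g$ contains $r$ only as a prefix. Its occurrences are therefore at least $|g|-\ell+1\ge|g|/\ell_0$ apart. ∎

Apply Lemma 4 with $\Pr(W=w_s)=\mu_s/\mu$. Keep only those $s$ for which $w_s$ has the stated containment properties. At most one $w_s$ is a suffix of $g$; discard that one too. With $\mu$ recomputed, (6) still holds.

### B.3 A Regenerating Source

A source *regenerates at $g$* if, after an occurrence of $g$, its predictions ignore everything before that occurrence. A *cycle* starts at a past ending in $g$ and lasts until $g$ is completed again or the run is killed. It is *marked* if a mark ends in it.

Artificial regeneration is a classical device [Nummelin, 1978]. Here it must be achieved without leaving the class of $T$-sources.

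**Lemma 5.** *There are a $T$-source $\rho$ regenerating at $g$ and a number $H>0$ such that, for one cycle,*

$$
\mathbb E[\text{length}]\le \frac nH,\qquad
\mathbb E[\text{number of }w_s]\le\frac{\mu_s}H,\qquad
\Pr(\text{marked})\gtrsim\frac\mu H. \tag{7}
$$

*Proof.* We cut cycles out of a killed run of $\theta$. At every step whose past ends in $p$, toss an independent coin with heads probability $\varepsilon$. In case (N) take $\varepsilon=0$. In case (A), $\varepsilon$ is chosen below.

The first cycle starts when the past first ends in $g'$. A cycle copies the run until $g$ is completed, the run is killed, or a head occurs. At a head, it outputs the last symbol of $g$ in place of the run's symbol, and ends. After a cycle ends at step $t$, the next starts at the first time $t'\ge t$ at which the run's past ends in $g'$, provided $t'<\zeta$. Its first step is $t'+1$.

Let $H$ be the expected number of cycles. Let $\lambda_g$ be the expected counting measure of their starting pasts, divided by $H$. Adding the coins to $\theta$ gives a $T$-source, since $p$ is a node in case (A). Apply Lemma 3 to this source with $G=\{g\}$, and call the result $\rho$.

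By the strong Markov property, an expectation for one $\rho$-cycle equals $1/H$ times the expected sum over the extracted cycles. These cycles use disjoint steps, which gives the first bound in (7).

A mark ending in a cycle does not contain $g$, so it lies within $g'$ followed by that cycle's output. It cannot end at a head, because no $w_s$ is a suffix of $g$. It is therefore also a mark of the original run. This gives the second bound.

It remains to show that the expected number of marked cycles is $\gtrsim\mu$.

*Case (N).* From any time, wait until the past ends in $p$, and then see whether the rest of $g$ follows. Repeat until it does. Every mark contains $p$, so at most $2B+1$ marks end during a wait. At most $4B$ end during an attempt. The expected number of marks up to the next $g$ is thus at most $7B\Lambda$.

Apply this bound at time zero, and at the first mark of each cycle that starts at an occurrence of $g$ in the run. We obtain

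$$
\mu\le(1+7B\Lambda)\big(1+\mathbb E[\text{number of marked cycles}]\big).
$$

*Case (A).* Greedily select disjoint marks $I_1,I_2,\dots$ inside $[1,\zeta]$. Their expected number is at least $(\mu-2B)/(2B+1)$.

Let $D_j$ be the interval from the start of $I_{j-1}$ to the end of $I_j$. Let $N_j\ge1$ be the number of coins in $D_j$. Runs longer than $n^2$ contribute $o(1)$ to the expectation. Hence, for some power of two $N\le n^2$, the expected number of indices with $N\le N_j<2N$ is $\gtrsim\mu$. Take $\varepsilon=1/(4N)$.

Keep every other such index, so that the intervals $D_j$ are disjoint, and group them into consecutive pairs. Given the run, each pair has probability at least $\frac1{10}$ of having a head in its first interval and none in its second. Call such a pair *successful*.

Let $D_j$ be the second interval of a successful pair. Since $I_{j-1}$ contains $g'$, cycles cover all of $D_j$ after that occurrence. Any cycle that starts later within $D_j$ starts at an occurrence of $g$ in the run. So the cycle containing the end of $I_j$ is marked. Different successful pairs give different cycles, because a head separates them. ∎

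### B.4 Perturbing the Source

Put $a_s:=\mu_s/H$. By (6) and (7), we have $H\gtrsim\mu\gtrsim MK$. Thus $\sum_sa_s\lesssim1$ and $a_s\le M/H\lesssim1/K$.

Split $V$ into $\lesssim1$ groups, each with $\sum a_s\le1/(12\ell_0)$. Replace $V$ by the group most likely to mark a cycle, leaving the number $\mu$ unchanged. Let $\gamma$ be that probability, and put $A:=\sum_{s\in V}a_s$. Then

$$
\frac\mu H\lesssim\gamma\le A\le\min\Big\{\frac\mu H,\frac1{12\ell_0}\Big\}.
$$

Set $\delta:=\gamma/(12A)$, so that $1\lesssim\delta\le\frac1{12}$.

For $s\in V$, put $t_s:=\rho_s(\sigma_s)$. Let $b_s:=\sigma_s$ if $t_s\le\frac12$, and $b_s:=1-\sigma_s$ otherwise.

Given $\xi\in\{0,1\}^V$, define the $T$-source $\rho^\xi$ as follows. At each visit to $s\in V$, toss an *override coin* with heads probability $\delta t_s$. If it shows heads and $\xi_s=1$, output $b_s$. Otherwise follow $\rho$. The two possible values of $\rho_s^\xi(\sigma_s)$ lie in $[t_s/2,2t_s]$ and differ by at least $\delta t_s/2$.

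An override might lead to a past from which $g$ is hard to reach. We prevent this by splicing again.

**Safe pasts.** Charge a step taken from $z$ the cost $c(z):=\delta AH/n$, plus $\delta t_s$ if $z$ ends in $s\in V$. By (7), a $\rho$-cycle has expected cost at most $2\delta A$.

Let $\Phi(z)$ be the expected remaining cost on reaching $z$. Thus $\Phi(z)=0$ if $z$ ends in $g$, and otherwise

$$
\Phi(z)=\Big(1-\frac1n\Big)\Big(c(z)+\sum_b\rho(b\mid z)\,\Phi(zb)\Big)>0. \tag{8}
$$

The function $\Phi$ takes finitely many values. Call $z$ *safe* if $\Phi(z)\le\frac12$. A $\rho$-cycle reaches an unsafe past with probability at most $4\delta A$.

No $s\in V$ contains $g$. Hence none of the cycle events considered here depends on the past before the cycle's initial $g$.

Call a suffix $u$ of $sb_s$ *popular for $s$* if, with probability greater than $\delta a_s$, some step of a $\rho$-cycle produces a safe past ending in $u$. The empty word is popular. Let $e_s$ be the shortest unpopular suffix, or $sb_s$ if every suffix is popular. In either case, some safe past ends in $e_s'$.

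Put $G:=\{e_s:s\in V\}$. For $e\in G$, let $\lambda_e$ be concentrated on a past that minimizes $\Phi$ among those ending in $e'$. Lemma 3 turns $\rho^\xi$ into a $T$-source $\tilde\rho^\xi$, with an initial past that does not depend on $\xi$. We study its virtual chain, whose cycles end when the virtual past ends in $g$.

**Cycles remain short.** Every jump lands at a safe past, and no jump increases $\Phi$. Every override causes a jump. Therefore

$$
\mathbb E[\Phi(Z_{\rm next})\mid Z=z]\le\sum_b\rho(b\mid z)\,\Phi(zb)+\tfrac12c(z).
$$

Combining this with (8) and telescoping shows that the expected remaining cost in the virtual chain is at most $2\Phi(z)$. A virtual cycle thus has expected cost at most $4\delta A$, and expected length at most $4n/H$. So the run is killed during that cycle with probability at most $4/H$.

The chain starts at a safe past. The same bound shows that it is killed before its first cycle with probability at most $2/(\delta AH)\le\frac12$.

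**Leaves remain visible.** In a $\rho$-cycle, call a step a *hit at $s$* if its leaf is $s\in V$ and either it outputs $\sigma_s$ or $t_s>\frac12$. The last step of any occurrence of $w_s$ or $sb_s$ is a hit. The expected number of hits at $s$ is at most $2a_s$.

Call the cycle *bad* if any of the following occurs:

- an override coin shows heads;
- an unsafe past is reached;
- a safe past ends in an unpopular $e_s$.

This has probability at most $\delta A+4\delta A+\delta A=\gamma/2$.

Let $r_s$ be the probability that the cycle is not bad and its first hit is at $s$. Then

$$
\sum_sr_s\ge\gamma/2,\qquad r_s\le2M/H. \tag{9}
$$

Couple a virtual cycle with a $\rho$-cycle until the first jump. If the latter is not bad, there is no jump before the first hit. In particular, a virtual cycle is completed without a jump or a kill with probability at least $1-3A-1/H$.

Group the virtual cycles into rounds of $\ell_0+1$. A round *exposes* $s$ if its first $\ell_0$ cycles have no jump, and its last cycle has a hit at $s$ with no earlier jump. Given that a round starts, it exposes $s$ with probability at least $r_s/2$. It is killed with probability at most $8\ell_0/H$. Hence, for every $\xi$,

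$$
\Pr(s\text{ is exposed})\ge\frac12\cdot\frac{r_s}{r_s+16\ell_0/H}\gtrsim\frac{Hr_s}M. \tag{10}
$$

By Lemma 4, the first $\ell_0$ cycles of an exposing round have total length at least $|g|$. Since $s$ does not contain $g$, the exposed occurrence of $s$ lies entirely within the jump-free output of that round. It is therefore an actual visit to $s$, and $s$ has no factor in $G$. Lemma 3 now gives $\tilde\rho^\xi_s=\rho^\xi_s$ whenever $r_s>0$.

### B.5 Counting Information

Let the $\xi_s$ be independent fair bits, and let $X=X_{1:\zeta}$ be a killed run of $\tilde\rho^\xi$. Fix $s$ with $r_s>0$, and write $t=t_s$.

Let $N$ count the visits to $s$, up to and including the first one followed by $\sigma_s$. Let $\chi$ indicate that such a visit occurs. Write the probability of $\sigma_s$ at $s$ as $\tau=\bar t+\eta\Delta/2$. Here $\eta=\pm1$ encodes $\xi_s$, and $\Delta\ge\delta t/2$. Put $U:=\chi-\bar tN$.

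Given $\xi$, we have $\mathbb E\chi=\tau\,\mathbb EN$. From any counted visit, the expected number of counted visits remaining, including that one, is at most $1/\tau$. So $\mathbb EN^2\le(2/\tau)\mathbb EN$. Averaging over $\xi$ gives

$$
\mathbb E[\eta U]=\tfrac12\Delta\,\mathbb EN,\qquad
\mathbb EU^2\le\mathbb E\chi+\bar t^{\,2}\,\mathbb EN^2\le18\,t\,\mathbb EN.
$$

Pinsker's inequality and the Cauchy–Schwarz inequality yield

$$
I(\xi_s;X)\ge\tfrac12\,\mathbb E\big[\mathbb E[\eta\mid X]^2\big]\ge\frac{\mathbb E[\eta U]^2}{2\,\mathbb EU^2}\ge\frac{\delta^2}{576}\,t\,\mathbb EN.
$$

Exposure implies $\chi=1$ when $t\le\frac12$, and $N\ge1$ when $t>\frac12$. In both cases, $t\,\mathbb EN\ge\frac12\Pr(s\text{ is exposed})$. Using the independence of the bits, and then (10), (9) and (6), we get

$$
I(\xi;X)\ge\sum_sI(\xi_s;X)\gtrsim\frac{H\gamma}M\gtrsim\frac\mu M\gtrsim K.
$$

On the other hand, each block of $n$ symbols carries at most $R_n(T)$ bits about $\xi$, given the earlier blocks. Hence

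$$
I(\xi;X)\le R_n(T)\sum_{j\ge0}\Pr(\zeta>jn)\le2R_n(T).
$$

This proves Proposition 1. ∎

## Appendix C. Proof of Theorem 2

Put $N:=\lfloor n^{1/5}\rfloor$, $h:=\lceil2\log N\rceil$ and $r:=\lfloor N/h^2\rfloor$. Define the *letters*

$$
\mathsf a:=0^N1,\qquad \mathsf b:=0^N11,\qquad \mathsf c:=0^N1^r.
$$

Let $T$ consist of all suffixes of the words

$$
0^N,\qquad 11,\qquad \mathsf c\mathsf a^i\ \ (1\le i\le r),\qquad
011\,\mathsf b\,u\,\mathsf c\mathsf a^r0\ \ (u\in\{\mathsf a,\mathsf b\}^h).
$$

In this appendix, a *gap* is a maximal string of zeros and a *run* is a maximal string of ones.

**The minimax redundancy.** Call a gap *irregular* if its length lies in $[2,N-1]$. Call a leaf *defective* if it has the form $10^j1^iu\,\mathsf c\mathsf a^r0$, where $2\le j<N$, $i\in\{1,2\}$, and $u$ consists of at most $h$ letters from $\{\mathsf a,\mathsf b\}$. The number of other leaves is $O(rN+2^h)=O(N^2)$.

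Fix any $T$-source and any past. The words $10^j$, for $2\le j\le N$, are leaves. So a gap that reaches length two has a fixed probability $q$ of ending at length $N$. The word $111$ is also a leaf. So a run that reaches length three ends at length $r$ with probability at most $1/(r-2)$.

Each irregular gap leads to at most one visit to a defective leaf. For this visit to occur, the next run of length at least three must have length $r$. The following $r$ gaps must also have length $N$. This has probability at most $q^r/(r-2)$.

Let $\Gamma$ be the expected number of gaps that reach length two during $[1,n]$. Then $q\Gamma\le n/N+1$. Earlier gaps account for at most two defective visits. The expected number of defective visits is therefore at most

$$
2+\frac{(1-q)q^{r}\,\Gamma}{r-2}=O\Big(\frac n{Nr^2}\Big)=O(N^2h^4).
$$

Using a KT estimator at each leaf gives $R_n(T)=O(n^{2/5}\log^5n)$.

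**A difficult source.** Start from the past $\cdots\mathsf{aaa}\,0^N$ and use the following rules.

- Gaps have length $N$, except that a past ending in some $011\,\mathsf bu\mathsf c\mathsf a^r0$ is followed by a one.
- A past ending in $101$, or in $\mathsf c\mathsf a^i$ with $1\le i\le r$, is followed by a zero.
- All other runs are *free*. Their lengths are independent, and equal to 1 or 2 with probability $(1-1/h)/2$ each. A run that has reached length three continues with probability $1-1/r$ at each step.

These rules depend only on nodes of $T$, so they define a $T$-source.

A *test* is a step whose past ends in $\mathsf bu\mathsf c\mathsf a^r0$ for some $u\in\{\mathsf a,\mathsf b\}^h$. It is *positive* if this word is preceded by $011$. At a positive test the source outputs a one with certainty.

Identify $u$ with its sequence of run lengths. Tests then correspond to the patterns $(2,u,r)$ in the sequence of free run lengths, and positive tests to the patterns $(2,2,u,r)$. Patterns belonging to different tests cannot overlap, so successive tests are independent and identically distributed. Comparing pattern frequencies shows that $u$ is uniform. Independently of $u$, a test is positive with probability $(1-1/h)/2$.

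A test takes $O(hr)$ free runs on average, and hence $O(hrN)$ symbols. Put $K:=\lfloor N^3/h^3\rfloor$. By the Markov, union and Chernoff bounds, all of the following hold with probability $1-o(1)$:

- the first $K$ tests occur by time $n$;
- no run up to time $n$ is longer than $N$;
- at least $K/3$ of these tests are positive;
- each $u$ occurs in at most $N/h^2$ of them.

**The KT predictions.** At a test, consider the KT predictions of a one at the suffixes of $\mathsf bu\mathsf c\mathsf a^r0$. On the event above, those at $\epsilon$ and $0$ are at most $\frac34$.

Every longer suffix ends in $10$, so it sees ones only at positive tests. The tests that visit it are those whose $u$ ends in a specified string of letters. There are fewer than $2^{h+1}$ such classes of tests.

After $v$ tests in a class, a corresponding KT prediction can exceed $\frac34$ only if more than $3v/4$ of them were positive. By Hoeffding's inequality, this has probability at most $e^{-v/8}$. So the expected number of tests at which any of these predictions exceeds $\frac34$ is $O(2^h)=o(K)$.

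**The deeper predictions.** If $D$ is smaller than the length of $\mathsf bu\mathsf c\mathsf a^r0$, then $p_\epsilon$ is a convex combination of the KT predictions just considered. Otherwise, fix $u$ and consider the nodes

$$
c_i:=0^{N+1-i}11\,u\,\mathsf c\mathsf a^r0,\qquad 1\le i\le N.
$$

They are all visited exactly at the tests with this $u$, so they share one KT prediction $\kappa$. Write $p_i$ and $\omega_i$ for their predictions and weights. For $i\ge2$, (1) gives

$$
p_i-\kappa=\omega_i\,(p_{i-1}-\kappa).
$$

Let $d:=\lceil8\log n\rceil$. We claim that, before visit $v$,

$$
\Big|\ln\frac{\omega_i}{1-\omega_i}\Big|\le\frac{v-1}{n^2}\qquad\text{for all }i>1+(v-1)d.
$$

This is true for $v=1$. If it holds for $v$, these weights are at most $\frac23$. Hence $|p_i-\kappa|\le n^{-4}$ for $i\ge1+vd$. KT probabilities are at least $1/(2n)$, so Bayes' rule changes the log odds by $O(n^{-3})$ for $i>1+vd$. Switching only moves a weight towards $\frac12$. This proves the claim.

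For $v\le N/h^2$ and large $n$, we have $1+vd\le N$. So $|p_N-\kappa|\le n^{-4}$, and $p_\epsilon$ is within $n^{-4}$ of a convex combination of the KT predictions above.

Thus, with probability $1-o(1)$, there are at least $K/4$ positive tests at which the algorithm gives the certain symbol probability at most $\frac45$. Expected redundancy is a sum of nonnegative conditional divergences. It is therefore $\Omega(K)=\Omega(n^{3/5}/\log^3n)$. ∎

## Appendix D. Proof of Theorem 3

Choose $h$ so that $\lambda:=n4^{-h}$ lies in $[n^{1/5},4n^{1/5})$. Put

$$
M:=\lfloor n^{2/5}\rfloor,\qquad J:=\lfloor2^{-11}\lambda M\rfloor,\qquad
\ell:=\lceil4\log n\rceil,\qquad g:=1110(110)^h.
$$

Occurrences of $g$ cannot overlap.

Given distinct *keys* $v_1,\dots,v_J$ of length $\ell$ and integers $j_1,\dots,j_J\in[1,M]$, form the tree of all suffixes of

$$
g0^j\ \ (0\le j\le M),\qquad v_ig,\qquad v_ig0^{j_i}\ \ (1\le i\le J).
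$$

**Each tree has small minimax redundancy.** The word $1$ is a leaf. Under any source on the tree, $g$ therefore has conditional probability at most $(\theta_1(1)\theta_1(0))^h\le4^{-h}$ at any position. So $X_{1:n}$ contains $i$ or more occurrences of $g$ with probability at most $\lambda^i/i!$.

Call a leaf *deep* if it has a suffix $g0^j$ with $0\le j\le M$. There are $O(J\ell)$ deep leaves and $O(M\log n)$ others. The maximum-likelihood parameters at the other leaves range over a set of size $2^{O(M\log^2n)}$.

Fix any past. If $x_{1:n}$ contains $i$ occurrences of $g$, at most $i+2$ ones are emitted at deep leaves. Round each nonzero maximum-likelihood probability of a one at a deep leaf down to a power of two. This loses at most a factor $2^{i+2}$ in likelihood.

Let $U=\Theta(J\log^2n)$ bound the number of pairs consisting of a deep leaf and a nonzero rounded value. Put $\beta:=\sqrt{\lambda/U}\le1$. The number of rounded parameter vectors on the deep leaves is at most

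$$
\sum_{j\le i+2}\frac{U^j}{j!}\le\beta^{-i-2}e^{\beta U}.
$$

Consequently,

$$
\sum_x\sup_\theta P_{\theta,z}(x)\le2^{O(M\log^2n)}\,e^{\beta U}\sum_{i\ge0}\Big(\frac2\beta\Big)^{i+2}\frac{\lambda^i}{i!}
=2^{O(M\log^2n+\sqrt{\lambda U})}.
$$

Hence $R_n^*(T)=O(n^{2/5}\log^2n)$ for every tree in the family.

**No code serves the whole family.** Define a process $\tilde P$ from the all-ones past. Its *background* rule follows a zero by a one, and a one by a fair bit.

Suppose the past ends in $vg$, with $|v|=\ell$. If $v$ is new and fewer than $J$ keys are registered, register $v$ and draw $j(v)$ uniformly from $\{1,\dots,M\}$. If $v$ is now registered, output $0^{j(v)}1$ and then resume the background rule.

Let $\mathcal E$ be the set of possible outputs $x_{1:n}$ in which $J$ keys are registered and their first insertions are completed. Each $x\in\mathcal E$ determines a tree in the family, together with a source $\theta_x$ on it that makes these insertions deterministically. Thus $P_{\theta_x}(x)=M^J\tilde P(x)$. For every $Q$, some $x\in\mathcal E$ therefore satisfies

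$$
\frac{P_{\theta_x}(x)}{Q(x)}\ge M^J\tilde P(\mathcal E). \tag{11}
$$

Divide time into $J$ blocks of length $b:=\lfloor n/J\rfloor$. For large $n$, we have $b\ge16M$ and $b4^{-h}=(1+o(1))\,2^{11}/M$.

Consider a block that begins with fewer than $J$ registered keys. Within $M+1$ steps the past ends in a one. With probability $\frac18$, three more ones follow. The next occurrence of $g$ cannot begin before these three ones, and the process follows the background rule until that occurrence is complete.

Skip $\ell$ further positions, and consider each of the next $\lfloor b/2\rfloor$ positions as the start of that occurrence. Under the background rule, the probability that an earlier $g$ is completed is at most $b4^{-h}$. The probability that the preceding key is already registered is at most $J2^{-\lfloor\ell/2\rfloor}$. These sum to less than $\frac12$. Given everything before the position, $g$ follows with probability at least $2^{-4}4^{-h}$.

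The events for different positions are disjoint, and each leaves time to complete the insertion. So the block registers a new key and completes its insertion with conditional probability at least

$$
\frac18\cdot\Big\lfloor\frac b2\Big\rfloor\cdot\frac12\cdot2^{-4}4^{-h}\ge\frac2M.
$$

If a block begins with $J$ registered keys, any pending insertion finishes within it. Hence $\tilde P(\mathcal E)\ge(2/M)^J$. By (11), $Q$ has pointwise redundancy at least $J=\Omega(n^{3/5})$ on some tree in the family. ∎
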